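# Queue Back-Pressure Random Access at Full Load: Stability and Delay on the Boundary of the Saturation Throughput Region

Claude

*Autonomous unpublished manuscript*

***Abstract*— Queue back-pressure random access (QBRA) is known to stabilize a multi-hop slotted-Aloha network when the load is strictly inside the saturation throughput region. We ask what happens on the boundary of that region. We assume independent Poisson arrivals with positive rates, at least two transmitting nodes, and a strongly connected link dependence graph. To each boundary load we attach an explicit index $\delta$. The queueing process at that load is ergodic if $\delta<0$, null recurrent if $0\le\delta\le2$, and transient if $\delta>2$. The index also determines the order of the mean delay at relative distance $\epsilon$ below the boundary load. This order is $\epsilon^{-(1+\delta)}$ for $-1<\delta<0$, and the delay stays bounded for $\delta<-1$, although every overload is transient.**

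**All three types of recurrence behavior occur. In a single collision domain with loop-free routes of at least 8 hops, every boundary load is stable; with at least 12 hops, its mean delay is finite. For a single flow in such a domain, 2 and 5 hops suffice, respectively.**

## I. Introduction

Liu and Stolyar [8] introduced QBRA, in which Aloha access probabilities are computed from nearby queue differentials. Extending the single-hop work [4], [16], they proved stability for loads strictly inside the saturation throughput region $\mathcal M$ (see also [9]). On the boundary of $\mathcal M$ the fluid model has a ray of equilibria, and their argument gives no conclusion. Our question, which to our knowledge has not been considered, is whether QBRA needs any spare capacity at all.

Other models suggest that it does. A Jackson network with a critically loaded node is never ergodic; Popov [13] recently separated its null recurrent and transient cases. At distance $\epsilon$ from a face of the capacity region, MaxWeight has queues of order $1/\epsilon$, and no scheduler does better [3]. The non-standard heavy-traffic scalings found for queue-based carrier sensing [1], [15] give still longer queues.

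However, $\mathcal M$ need not be convex. For the collision channel its complement is convex [14], so fluctuations of the access probabilities can raise throughput. Consider a two-hop route whose links collide with each other. The critical rate is $1/4$. At this rate, for $Q_1>Q_2$, the remaining work $2Q_1+Q_2$ has drift
$$-2\,(Q_2/Q_1-1/2)^2 .$$
The drift vanishes on the equilibrium ray. But $Q_2/Q_1$ should fluctuate on the scale $Q_1^{-1/2}$, which suggests an average drift of order $-1/Q_1$. This is the order at which the constant decides recurrence [7]. We make this precise for general networks. Under the assumptions of Section III, we obtain the following.

(i) We classify every boundary load as ergodic, null recurrent or transient, including the borderline cases, and find the order of the stationary tail (Theorem 1).

(ii) We find the order of the mean delay as the load increases along a ray to the boundary (Theorem 2). For the two-hop example it is $\epsilon^{-5/8}$.

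(iii) For a single collision domain with long loop-free routes, we prove stability and finite mean delay at every boundary load. The required route length does not depend on the number of flows, their rates, or how they share nodes (Theorem 3). Section VIII shows the same effect under local interference, and gives transient examples.

One-dimensional chains with drift of order $1/x$ are well understood [2], [7], [11]. The closest multi-dimensional criteria we know assume a finite transverse coordinate [10], or contraction to a ray by a fixed factor per step [6]. Here the transverse coordinate is unbounded, and its relaxation time grows with the queues. Our proof uses the Lagrangian of [8], steady-state drift identities as in [3], and a second-order version of Katzenberger's projection onto a manifold of equilibria [5].

## II. Basic Notation and Definitions

Vector inequalities $\succ,\succeq$ and logarithms of vectors are componentwise. We write $|y|=\sum_i|y_i|$, $\|y\|$ for the Euclidean norm, $y(\mathcal U)=\sum_{i\in\mathcal U}y_i$, and $y^+=\max\{y,0\}$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. For symmetric matrices, $\succeq$ is the semidefinite order.

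Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on the state or on small $\epsilon\ge0$. The relation $f\asymp g$ means $cg\le f\le Cg$.

We use four standard criteria [11], [12]. Let $\mathcal A$ be the drift operator of an irreducible countable Markov chain, and let $F\ge0$ have finite drift at every state.

- **(F1)** If $F\to\infty$ and $\mathcal AF\le0$ off a finite set, the chain is recurrent.
- **(F2)** If $F>0$, $\inf F=0$ and $\mathcal AF\le0$ off a finite set, it is transient.
- **(F3)** If $\mathcal AF\le-c$ off a finite set, it is positive recurrent.
- **(F4)** If $\pi$ is stationary and $\mathcal AF\le f_2-f_1$ with $f_1,f_2\ge0$, then $\pi(f_1)\le\pi(f_2)$.

## III. System Model

### A. Network and Algorithm

The model is that of [8]. Flow $r$ has a fixed route of $d_r$ hops. By a *link* we mean a flow-hop pair $i=(r,j)$, and there are $d=\sum_rd_r$ links. We omit $r$ when working within one route.

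A transmitting node $n$ owns a set of links $\mathcal O_n$, and $n(i)$ is the owner of link $i$. When $n$ transmits, it destroys the transmissions on a set $\mathcal I_n$ of other nodes' links. Put $\mathcal S_n=\mathcal O_n\cup\mathcal I_n$. We assume throughout that there are at least two transmitting nodes, and that the graph with edges $i\to k$ for $k\in\mathcal S_{n(i)}$ is strongly connected. In particular, every $\mathcal I_n$ is non-empty.

In each slot the nodes act independently, and each uses at most one link. Given weights $w\succeq0$, link $i$ is used with probability $w_i/w(\mathcal S_{n(i)})$. It therefore succeeds with probability
$$\mu_i(w)=\frac{w_i}{w(\mathcal S_{n(i)})}\prod_{n:\,i\in\mathcal I_n}\frac{w(\mathcal I_n)}{w(\mathcal S_n)} .\tag{1}$$
Both probabilities are zero if $w_i=0$. QBRA takes $w=(BQ)^+$, where $Q$ is the queue-length vector, $(BQ)_j=Q_j-Q_{j+1}$, and $Q_{d_r+1}=0$.

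### B. Critical Loads

The region $\mathcal M$ consists of the nonnegative vectors dominated by the throughput vector of some fixed access probabilities. Its positive Pareto points are exactly the vectors $\mu(w)$ with $w\succ0$ ([4]; [8, Proposition 1]).

For flow rates $\lambda^{(r)}>0$, let $\lambda\in\mathbb R^d$ equal $\lambda^{(r)}$ on route $r$. We call $\lambda$ *critical* if $\lambda=\mu(w^*)$ for some $w^*\succ0$.

The largest multiple of any positive load that lies in $\mathcal M$ is critical. Indeed, suppose it can be served with slack on link $i$. Reduce the access probability of $i$ slightly, and share half of the reduction among the other links of $n(i)$, if there are any. This creates slack throughout $\mathcal S_{n(i)}$. By strong connectivity, repeating the step creates slack everywhere, contradicting maximality.

We therefore fix a critical $\lambda$ and let the arrivals be independent Poisson variables with means $(1-\epsilon)\lambda^{(r)}$ per slot, where $\epsilon<1$. The load is in $\mathcal M$ exactly when $\epsilon\ge0$.

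With $\phi(t)=t\log t$, define
$$\Phi(w)=w\cdot\log\mu(w)=\sum_i\phi(w_i)+\sum_n\big[\phi(w(\mathcal I_n))-\phi(w(\mathcal S_n))\big].$$
Then $\nabla\Phi=\log\mu$, and
$$y^\top\nabla^2\Phi(w)y=\sum_n\Big[\sum_{i\in\mathcal O_n}\frac{y_i^2}{w_i}+\frac{y(\mathcal I_n)^2}{w(\mathcal I_n)}-\frac{y(\mathcal S_n)^2}{w(\mathcal S_n)}\Big].\tag{2}$$
By Cauchy–Schwarz, each bracket is nonnegative. It vanishes only if $y_i/w_i=y(\mathcal I_n)/w(\mathcal I_n)$ for all $i\in\mathcal O_n$. Considering the largest ratio $y_i/w_i$ and using strong connectivity, we see that the kernel of the Hessian is spanned by $w$.

### C. Queueing Dynamics

We use the state $x=BQ+2\cdot\mathbf 1$, so that $w=(x-2\cdot\mathbf 1)^+$. Let $a(t)$ be the vector of arrivals, placed on the first links of the routes, and let $h(t)$ be the vector of success indicators. Then
$$x(t+1)=x(t)+a(t)-Gh(t),\qquad G=BB^\top .$$
On each route, $G$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. There $G\mathbf 1=e_1$ and $(G^{-1})_{jk}=\min\{j,k\}$. The mean increment is thus $G((1-\epsilon)\lambda-\mu(w))$. We also have
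$$y^\top Gy'=\sum_r\sum_{j=1}^{d_r}(y_j-y_{j-1})(y'_j-y'_{j-1}),\qquad y_0=y_0'=0.\tag{3}$$

Let $\mathcal X$ be the set of states reachable from the empty network. It does not depend on the arrival rates. A coordinate $x_i$ can decrease only when $x_i\ge3$, and by at most 2, so $x\succeq\mathbf 1$ on $\mathcal X$. A non-empty network always has a link of positive weight, so it can drain. Hence the chain is irreducible and aperiodic on $\mathcal X$. As in [8], stability means ergodicity.

## IV. The Index of a Critical Load. Main Results

Put
$$\Lambda=\operatorname{diag}(\lambda),\quad D=\operatorname{diag}(w^*),\quad H=\nabla^2\Phi(w^*),\quad A=G\Lambda=\Lambda G,\quad \nu=A^{-1}w^*\succ0 .$$
Let $\Gamma$ be the covariance matrix of $h$ under the weights $w^*$. Let $\Lambda_1$ be $\Lambda$ with all entries except those of first links set to zero. The covariance of an increment at load $\lambda$ and weights $w^*$ is
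$$\Sigma=\Lambda_1+G\Gamma G .$$

*Definition 1:* The *index* of $\lambda$ is
$$\delta=1+\frac{\nu\cdot w^*}{\nu^\top\Sigma\nu}\operatorname{tr}(M\Sigma),\qquad M=\int_0^\infty e^{-tHA}(H-HDH)e^{-tAH}dt.\tag{4}$$

The integral converges because $HA$ has positive eigenvalues on the range of $H$. The matrix $M$ is symmetric and satisfies
$$HAM+MAH=H-HDH,\qquad Mw^*=0.\tag{5}$$
The index does not depend on the scaling of $w^*$. We write $\pi_\epsilon$ and $\mathbb E_\epsilon$ for the stationary law and expectation, when they exist.

**Theorem 1:** Under the assumptions of Section III:

(a) For $\epsilon>0$ the process is ergodic, with all stationary moments finite. For $\epsilon<0$ it is transient.

(b) For $\epsilon=0$ it is ergodic if $\delta<0$, null recurrent if $0\le\delta\le2$, and transient if $\delta>2$. If $\delta<0$, then $\pi_0(|Q|>R)\asymp R^{\delta}$ as $R\to\infty$.

Ergodicity in (a) is Theorem 3 of [8]. By Little's law, the next result gives the order of the mean end-to-end delay.

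**Theorem 2:** Under the same assumptions, as $\epsilon\downarrow0$,
$$\mathbb E_\epsilon|Q|\asymp\begin{cases}\epsilon^{-1},&\delta>0,\\ \epsilon^{-1}/\log(1/\epsilon),&\delta=0,\\ \epsilon^{-(1+\delta)},&-1<\delta<0,\\ \log(1/\epsilon),&\delta=-1.\end{cases}$$
If $\delta<-1$, then $\mathbb E_\epsilon|Q|\to\mathbb E_0|Q|<\infty$.

There is no conflict with the lower bounds of [3]. Those measure $\epsilon$ from the boundary of the convex capacity region, which is in general larger than $\mathcal M$.

We call the network a *single collision domain* if every $\mathcal S_n$ contains all links.

**Theorem 3:** Consider a single collision domain in which no route visits a node twice and every route has at least $\ell\ge4$ hops. Then every critical load satisfies
$$\delta<2-\ell/4 .$$
Consequently, if $\ell\ge8$, a positive load is stable if and only if it belongs to the closed region $\mathcal M$. If $\ell\ge12$, every positive load in $\mathcal M$ also has finite mean delay.

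## V. Drift Estimates

In Sections V and VI we scale $w^*$ so that $\nu\cdot w^*=1$. Define
$$s=\nu\cdot x,\qquad u=x/s-w^*,\qquad \rho=\|u\|,\qquad L(x)=\Phi(x)-x\cdot\log\lambda .$$
Then $s\asymp1+|Q|$, $\nu\cdot u=0$, and $\rho$ is bounded. The function $L$ is the Lagrangian of [8]. It is convex and homogeneous of degree one, and it vanishes together with its gradient at $w^*$. By (2),
$$L\asymp s\rho^2.\tag{6}$$

Fix a smooth function $\psi$ with values in $[1/2,2]$ that equals $1+\frac12u^\top Mu$ near $u=0$. The *corrected workload* is $\Psi=s\,\psi(u)$. Let $y_0>0$ be its infimum over $x\succeq\mathbf 1$.

We observe the chain every $T=2^d$ slots, which changes neither its recurrence type nor its stationary law. Put
$$\xi=x(T)-x(0),\qquad \mathcal AF(x)=T^{-1}\mathbb E_x[F(x+\xi)-F(x)].$$
All our test functions grow at most polynomially, and $\xi$ has Poisson tails. In Taylor expansions we may therefore discard the event $\|\xi\|>s^\theta$, for any fixed $\theta>0$. The cost is smaller than every power of $1/s$.

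With $\sigma^2=\nu^\top\Sigma\nu$ and $\beta=2|w^*|/\sigma^2$, let
$$\mathcal Bg(y)=\frac{\sigma^2}{2}\Big[g''(y)+\frac{\delta-1}{y}g'(y)-\beta\epsilon g'(y)\Big].$$
For $\epsilon=0$ this is a multiple of the Bessel generator of dimension $\delta$. The key lemma says that $\Psi$ follows this generator, with an error absorbed by the drift of a nonnegative function.

**Lemma 1:** Fix $p\in\mathbb R$ and $\kappa>0$. There are constants $k\ge2$, $C_0$ and $C_1$ such that, with
$$U=C_1s^{p-3/2}\big((L-C_0\epsilon^2s)^+\big)^k,$$
the inequality
$$\big|\mathcal A[g(\Psi)]-(\mathcal Bg)(\Psi)\big|+\mathcal AU\le C\big(s^{p-5/2}+\epsilon^{3/2}s^{p-1}\big)\tag{7}$$
holds on $\mathcal X$ for all small $\epsilon\ge0$. It holds uniformly over all $g$ with $|g^{(m)}(y)|\le\kappa y^{p-m}$ for $y\ge y_0$ and $m=1,2,3$.

We prove it after four auxiliary lemmas. The first deals with the faces of the orthant, where $\mu$ can be discontinuous.

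**Lemma 2:** We have $\mathcal A\Phi(x)\to-\infty$ as $\min_ix_i/|x|\to0$ in $\mathcal X$. This holds uniformly over arrival rates in any compact subset of the positive orthant, whether or not they are feasible.

*Proof:* Let $v_i$ be the expected number of successes on link $i$ in $T$ slots, divided by $T$. On each route write $\mu_j=\mu_j(x)$, and let $\mu_0=v_0$ be the arrival rate. The Hessian (2) is bounded on $x\succeq\mathbf 1$, so (3) gives
$$\mathcal A\Phi(x)=-\sum_r\sum_j(\log\mu_j-\log\mu_{j-1})(v_j-v_{j-1})+O(1).\tag{8}$$

Consider a state $x'$ with weights $w'$ and $|x'-x|\le m$. If $x'_i\le2$, then $\mu_i(w')=0$. If $x_i'\ge3$, call link $i$ *active*. In that case $w'(\mathcal U)\le x'(\mathcal U)\le(2d+1)w'(\mathcal U)$ for every set $\mathcal U\ni i$. Also, $x'(\mathcal U)$ and $x(\mathcal U)$ differ by a factor of at most $1+m$. All sets in (1) contain $i$, so for an active link
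$$c(1+m)^{-C}\le\mu_i(w')/\mu_i(x)\le C(1+m)^C.\tag{9}$$
It follows that $v_i\le C\mu_i(x)$. Since $t\log(t'/t)\le t'$ for $0<t\le t'$, each term of (8), taken with its minus sign, is bounded above.

Take a sequence with $\min_ix_i/|x|\to0$. Pass to a subsequence along which $x/|x|$, $\mu(x)$ and the arrival rates converge. By strong connectivity, some link $i$ has $x_i/x(\mathcal S_{n(i)})\to0$, and hence $\mu_i\to0$. Let $j$ be the first link on its route with $\mu_j\to0$. Then $v_j\to0$. It suffices to show that $v_{j-1}\ge c$, because the $j$-th term of (8) then tends to $-\infty$. This is clear for $j=1$.

For $j>1$, consider the following event. Exactly $2T+2$ packets arrive on this route in slot 0, and there are no other arrivals during the $T$ slots. In each of the slots $1,\dots,T-1$, the last active link among $1,\dots,j-1$ succeeds. Such a link exists, because link 1 stays active. By (9), the probability of this event is bounded away from zero.

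Suppose that link $j-1$ has no success on this event. Let $N_k$ be the number of successes so far on link $k$. For $1<k<j$, the current state satisfies $x'_k\ge1+N_{k-1}-2N_k$, so inactivity of $k$ implies $N_{k-1}\le2N_k+1$. Thus link $i$ can be the last active link only while $N_i<2^{j-1-i}$. This accounts for at most $\sum_{i=1}^{j-2}2^{j-1-i}<T-1$ slots, a contradiction. ■

Call a sequence of states *axial* if $s\to\infty$ and the distance to the ray $\mathbb R_+w^*$ stays bounded. By (6), $L\to0$ along such a sequence.

**Lemma 3:** The set $\mathcal X$ contains an axial sequence.

*Proof:* Some state satisfies $x\succeq4\cdot\mathbf 1$. Otherwise Lemma 2 and (F3), applied to $\Phi+C|x|\ge0$, would give ergodicity even with arrival rate 2 on every route, which is impossible.

When all weights are positive, an idle slot has positive probability, and so does a lone success on any given link. From a state with $x\succeq4\cdot\mathbf 1$, we can therefore admit one packet and move it to any position $j$ of its route, keeping all weights positive. Doing this for $j=1,\dots,m$ in turn adds $B(e_1+\dots+e_m)=e_m$ to $x$. Hence $\mathcal X$ contains a translate of $\mathbb Z_+^d$. ■

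**Lemma 4:** For small $\epsilon\ge0$, uniformly on $\mathcal X$,
$$T^{-1}\mathbb E_x\xi=-AHu+O(\rho^2+\epsilon+1/s),\tag{10}$$
$$T^{-1}\mathbb E_x\xi\xi^\top=\Sigma+O(\rho+\epsilon+1/s),\tag{11}$$
$$\mathcal As=\tfrac12u^\top(H-HDH)u-\epsilon|w^*|+O(\rho^3+\rho/s+s^{-2}),\tag{12}$$
$$\mathcal AL\le-c\rho^2+C(\epsilon^2+1/s).\tag{13}$$

*Proof:* Relations (10)–(12) are trivial unless $\rho$ is small and $s$ is large. Near the ray, the law of $h$ is a smooth function of $w$, homogeneous of degree zero. The Jacobian of $\mu$ at $w^*$ is $\Lambda H$. This gives (10). It also gives (11), since each one-slot increment has conditional mean $O(\rho+\epsilon+(1+|x(t)-x|)/s)$.

The one-slot drift of $s$ is $f(w)-\epsilon|w^*|$, where
$$f=\sum_iw_i^*(1-e^{z_i}),\qquad z=\log\mu-\log\lambda=\nabla L.$$
At $w^*+u$ we have $z=Hu+O(\rho^2)$ and
$$w^*\cdot z=L-u\cdot z=-\tfrac12u^\top Hu+O(\rho^3).$$
Therefore $f(x)=\frac12u^\top(H-HDH)u+O(\rho^3)$. By homogeneity, $\nabla f(x)=O(\rho/s)$ and $\nabla^2f=O(s^{-2})$ near $x$. Replacing $x$ by the actual weights in each of the $T$ slots gives (12).

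By Lemma 2, there is $\eta>0$ such that $\mathcal AL\le-1$ outside the cone $\{\min_ix_i\ge\eta|x|\}$. Inside this cone,
$$\mathcal AL=-z^\top G(\mu(x)-\lambda)-\epsilon z^\top G\lambda+O(1/s).$$
There $\mu$ is bounded away from zero, so (3) gives $z^\top G(\mu-\lambda)\ge c\|z\|^2$. Smoothness gives $\|z\|\le C\rho$, and convexity gives $z\cdot u\ge L/s\ge c\rho^2$. Thus $\|z\|\asymp\rho$, and (13) follows. ■

**Lemma 5:** There is a constant $C_0$ for which $Y=L-C_0\epsilon^2s$ has the following property. For every real $a$ there is $k\ge2$ such that, for small $\epsilon\ge0$,
$$\mathcal A\big[s^a(Y^+)^k\big]\le s^{a-1}\big[-(Y^+)^k+C(1+\epsilon^2s)\big].\tag{14}$$

*Proof:* We may assume that $s$ is large. For small $\epsilon\le1/C_0$, (12) and (13) give
$$\mathcal AY\le-c\rho^2+C(\epsilon^2+1/s),\tag{15}$$
with constants independent of $C_0$. If $Y\ge C_0$, then (6) gives $\epsilon^2+1/s\le C\rho^2/C_0$. Fix $C_0$ so large that $\mathcal AY\le-c_1\rho^2$ whenever $Y\ge C_0$.

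Let $\Delta Y$ be the $T$-slot increment of $Y$. For $\rho$ below a small constant,
$$|\Delta Y|\le C(\rho+\epsilon^2+1/s)(1+\|\xi\|)^2.\tag{16}$$
For larger $\rho$ we have $Y\ge cs$ and $|\Delta Y|\le C\|\xi\|\log s$. In both cases, $Y\ge C_0$ implies $|\Delta Y|\le C\rho Y^{1/4}(1+\|\xi\|)^2$.

Apply the inequality $((1+t)^+)^k\le1+kt+C_k(t^2+|t|^k)$ with $t=\Delta Y/Y$, and expand the factor $s^a$. Since $1/s\le C\rho^2/Y$, for $Y\ge C_0$ we obtain
$$\frac{\mathcal A[s^a(Y^+)^k]}{s^aY^k}\le\frac{\rho^2}{Y}\Big[-c_1k+C|a|+C_{k,a}\big(Y^{-1/2}+s^{-1}\big)\Big],$$
where $c_1$ and $C$ do not depend on $k$. Choose $k$ large, and then $Y_0\ge C_0$ large. For $Y\ge Y_0$ the right side is at most $-1/s$, which proves (14) in that case.

If $Y<Y_0$, then $\rho^2\le C(\epsilon^2+1/s)$, so (16) applies. Together with (15), it bounds the left side of (14) by $Cs^a(\epsilon^2+1/s)$. Since $Y^+$ is bounded here, (14) follows. ■

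*Proof of Lemma 1.* Since $Mw^*=0$, we have $\Psi=s+x^\top Mx/(2s)$ near the ray. Consequently
$$\nabla\Psi=\nu+Mu+O(\rho^2),\qquad\nabla^2\Psi=(M+O(\rho))/\Psi .$$
Insert (10) and (12) into $T^{-1}\nabla\Psi\cdot\mathbb E_x\xi$. The terms quadratic in $u$ cancel by (5), leaving
$$-\epsilon|w^*|+O(\rho^3+\rho\epsilon+\rho/s+s^{-2}).$$
The third derivatives of $g(\Psi)$ are $O(s^{p-3})$, and $\operatorname{tr}(M\Sigma)=\sigma^2(\delta-1)$. Taylor's formula, (11) and Young's inequality now give
$$|\mathcal A[g(\Psi)]-(\mathcal Bg)(\Psi)|\le Cs^{p-1}\big(\rho^3+s^{-3/2}+\epsilon^{3/2}\big).$$
By (6), $\rho^3\le Cs^{-3/2}(1+(Y^+)^k)+C\epsilon^3$. Adding a large multiple of (14), with $a=p-3/2$, proves (7). ■

## VI. Stability and Delay

Put $\gamma=\max\{0,-\delta\}$ and $m_a=\mathbb E_\epsilon\Psi^a$. We first treat $\epsilon\ne0$.

*Proof of Theorem 1(a).* In this proof constants may depend on $\epsilon$. Let $L_\epsilon=L-|x|\log(1-\epsilon)$. By Lemma 2, $\mathcal AL_\epsilon\le-1$ outside some cone $\{\min_ix_i\ge\eta|x|\}$. Inside it,
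$$\mathcal AL_\epsilon=-\sum_r\sum_j(\log\mu_j-\log\mu_{j-1})(\mu_j-\mu_{j-1})+O(1/s),$$
where $\mu_0=(1-\epsilon)\lambda^{(r)}$. The sum vanishes only if $\mu(x)=(1-\epsilon)\lambda$. This is impossible, since $\mu(x)$ and $\lambda$ are both Pareto points. By compactness, $\mathcal AL_\epsilon\le-c$ off a finite set. Note also that $\|\nabla L_\epsilon\|\le C\log(2+s)$.

If $\epsilon>0$, then $L_\epsilon\asymp s$. For every integer $k\ge1$ we get $\mathcal A[L_\epsilon^k]\le-cs^{k-1}$ off a finite set. Now apply (F3) and (F4).

If $\epsilon<0$, put $W=-L_\epsilon\le Cs$ and $F=\min\{1,s^\theta/W^+\}$, with $\theta>0$ small. Where $F=1$, clearly $\mathcal AF\le0$. Elsewhere $W>s^\theta$, and for large $s$,
$$\mathcal AF\le F\big[-c/W+C\theta/s+O(W^{-2}\log^2s)\big]\le0 .$$
Along an axial sequence $F\to0$, so (F2) applies. ■

The next lemma supplies the lower bounds in both theorems.

**Lemma 6:** There is a state $x^0$ such that, for all large $R$ and all small $\epsilon\ge0$ for which $\pi_\epsilon$ exists,
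$$\pi_\epsilon(x^0)\le CR^\gamma\,\pi_\epsilon(R\le\Psi\le2R)+C\epsilon\,\mathbb E_\epsilon[\Psi^{\gamma+1};\Psi\le2R].\tag{17}$$

*Proof:* Let $p=\gamma+2$ and $g(y)=y^p-y^{p-1/4}$. Direct differentiation gives, for large $y$,
$$\mathcal Bg(y)\ge cy^{p-9/4}-C\epsilon y^{p-1}.$$
Let $g_R(y)=g(y)\chi(y/R)$, where $0\le\chi\le1$ is smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Lemma 1 applies uniformly in $R\ge1$.

Put $F=g_R(\Psi)-U-C_2$. By (7), $\mathcal AF\ge-Cs^\gamma-C\epsilon s^{\gamma+1}$ everywhere. Moreover, for some $s_1$,
$$\mathcal AF\ge cs^{p-9/4}-C\epsilon s^{\gamma+1}\qquad\text{if }s\ge s_1\text{ and }\Psi\le R.$$
Choose $C_2>0$ so that $F\le0$ for $s<s_1$. We also have $F\le0$ for $\Psi\ge2R$. Along an axial sequence $U=O(s^{p-3/2})$, so some fixed state $x^0$ has $F(x^0)>0$ for all large $R$ and small $\epsilon$.

The function $F^+$ has finite support, so $\mathbb E_\epsilon\mathcal A[F^+]=0$. Since $\mathcal A[F^+]\ge1_{\{F>0\}}\mathcal AF$, (17) follows. ■

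*Proof of Theorem 1(b).* Here $\epsilon=0$. In each case $U$ is taken from Lemma 1 with the stated value of $p$.

Suppose $\delta\le2$. Take $g=\log y-y^{-1/4}$ and $p=0$. Then $\mathcal Bg\le-cy^{-9/4}$, so (7) and (F1), with $F=g(\Psi)+U+C$, give recurrence.

Suppose $\delta>2$. Take $g=y^p$ with $2-\delta<p<0$. Then $\mathcal Bg=-cy^{p-2}$, and $\Psi^p+U\to0$ along an axial sequence. Thus (F2) gives transience.

Suppose $\delta\ge0$ and $\pi_0$ exists. Then (17) bounds $\pi_0(R\le\Psi\le2R)$ away from zero as $R\to\infty$, which is impossible.

Finally, suppose $\delta<0$. For $2\le p<2+\gamma$, (7) gives $\mathcal A[\Psi^p+U]\le-cs^{p-2}$ off a finite set. By (F3) and (F4), the process is ergodic and $m_a<\infty$ for all $a<\gamma$. The lower tail bound follows from (17).

For the upper tail bound, take $g(y_0)=0$ and $g'(y)=y^{\gamma+1}e^{-y/R}$. Lemma 1 applies with $p=\gamma+2$, uniformly in $R$, and $\mathcal Bg=-\sigma^2g'/(2R)$. By (F4),
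$$R^{-1}\mathbb E_0\big[\Psi^{\gamma+1}e^{-\Psi/R}\big]\le Cm_{\gamma-1/2}<\infty.$$
Hence $\pi_0(R\le\Psi\le2R)\le CR^{-\gamma}$. Summing over dyadic intervals completes the proof. ■

*Proof of Theorem 2.* For $\epsilon>0$, every polynomially bounded function has zero mean drift under $\pi_\epsilon$. Integrating (7) with $g'=y^{a+1}$ gives, for every real $a$,
$$|(a+\delta)m_a-\beta\epsilon m_{a+1}|\le C\big(m_{a-1/2}+\epsilon^{3/2}m_{a+1}\big).\tag{18}$$

Let $Z=\pi_\epsilon(x^0)$. By irreducibility, any fixed finite set has probability at most $CZ$. Therefore $m_{a-1/2}\le\theta m_a+C_\theta Z$ for every $\theta>0$. For small $\epsilon$, (18) then yields
$$m_a\le CZ\quad(a<-\delta),\qquad\quad m_a+Z\asymp\epsilon m_{a+1}+Z\quad(a>-\delta).\tag{19}$$
Letting $R\to\infty$ in (17) gives
$$Z\le C\epsilon m_{\gamma+1}.\tag{20}$$
If $\delta>0$, then (19) with $a=0$ and (20) give $\epsilon m_1\asymp1$, as claimed.

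Now let $\delta=-\gamma\le0$. Taking $a=\gamma$ in (18) and using (19) gives $\epsilon m_{\gamma+1}\le CZ$. With (20), this is the case $a=\gamma+1$ of
$$m_a\asymp Z\epsilon^{\gamma-a},\qquad a>\gamma.\tag{21}$$
By (19), relation (21) extends to $a=\gamma+2,\gamma+3,\dots$. Convexity of $a\mapsto\log m_a$ extends it to all $a\ge\gamma+1$: interpolation gives the upper bound, and extrapolation gives the lower bound. One more use of (19) covers $\gamma<a<\gamma+1$.

To estimate $m_\gamma$, integrate (7) with $g'=y^{\gamma+1}\log y$ and $p=\gamma+17/8$. The error is $O(m_{\gamma-3/8}+\epsilon^{3/2}m_{\gamma+9/8})=O(Z)$, so
$$m_\gamma=\beta\epsilon\,\mathbb E_\epsilon[\Psi^{\gamma+1}\log\Psi]+O(Z).$$
Since $|\log(\epsilon\Psi)|\le\epsilon\Psi+2(\epsilon\Psi)^{-1/2}$, (21) lets us replace $\log\Psi$ by $\log(1/\epsilon)$ at a cost $O(Z)$. Thus
$$m_\gamma\asymp Z\log(1/\epsilon).\tag{22}$$

The identity $m_0=1$ determines $Z$. For $\delta=0$, (22) gives $Z\asymp1/\log(1/\epsilon)$. For $\delta<0$, (19) gives $Z\asymp1$. Substituting into (21) and (22) gives the stated orders.

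If $\delta<-1$, then $m_a$ is bounded for some $a>1$. The laws $\pi_\epsilon$ are then tight, and $|Q|$ is uniformly integrable. Every limit law is stationary for $\epsilon=0$, so $\mathbb E_\epsilon|Q|\to\mathbb E_0|Q|<\infty$. ■

## VII. Networks with a Single Collision Domain

The proof of Theorem 3 bounds the two factors in (4) separately. The trace is negative and bounded away from zero, while the prefactor grows with the route length.

*Proof of Theorem 3.* Write $w=w^*$, scaled so that $|w|=1$. Put $P_n=w(\mathcal O_n)$, $P=\max_nP_n$ and $\Theta=\prod_n(1-P_n)$. Then
$$\lambda_i=\frac{\Theta w_i}{1-P_{n(i)}},\qquad\Theta\le|\lambda|\le\frac{\Theta}{1-P},\qquad\Gamma=\Lambda-\lambda\lambda^\top .$$
A node owns at most one link of each route, so $\ell\,\lambda(\mathcal O_n)\le|\lambda|$. Applied to the node with $P_n=P$, this gives $P\le1/\ell$.

*Step 1: the Hessian.* Let $\alpha_n=\mathbf 1_{\mathcal O_n}-P_n\mathbf 1$, which is orthogonal to $w$. We claim that
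$$H\preceq(1-P)^{-1}D^{-1},\qquad HDH-H\succeq\sum_n\alpha_n\alpha_n^\top.\tag{23}$$
It suffices to test vectors $y$ with $\mathbf 1\cdot y=0$. Adding a multiple of $w$ to such a vector increases $y^\top D^{-1}y$ and leaves the other forms unchanged.

Put $\eta_n=y(\mathcal O_n)=\alpha_n\cdot y$, $t_n=\eta_n/(1-P_n)$ and $\bar t=\sum_nt_n$. By (2), $(Hy)_i=y_i/w_i+t_{n(i)}-\bar t$. Hence
$$y^\top Hy=\sum_i\frac{y_i^2}{w_i}+\sum_n\frac{\eta_n^2}{1-P_n},$$
$$y^\top(HDH-H)y=\sum_n\frac{\eta_n^2}{1-P_n}+\sum_nP_n(t_n-\bar t)^2 .$$
Both claims follow, the first from $\eta_n^2\le P_n\sum_{i\in\mathcal O_n}y_i^2/w_i$.

*Step 2: the noise.* We have
$$G\Lambda G\preceq\Sigma\preceq4A.\tag{24}$$
For the left inequality, Cauchy–Schwarz and $\sum_r\lambda^{(r)}\le1$ give $(G\lambda)(G\lambda)^\top\preceq\Lambda_1$. For the right one, the block of $\Lambda_1+G\Lambda G$ on route $r$ is $\lambda^{(r)}B(e_1e_1^\top+B^\top B)B^\top$, and $e_1e_1^\top+B^\top B\preceq4I$.

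*Step 3: the trace.* On the range of $H$, define the positive semidefinite form
$$\langle y,y'\rangle=\int_0^\infty(e^{-tHA}y)^\top\Sigma\,(e^{-tHA}y')\,dt.$$
By (4) and (23), $\operatorname{tr}(M\Sigma)\le-\sum_n\langle\alpha_n,\alpha_n\rangle$.

Integration gives $2\langle y,HAy\rangle=y^\top\Sigma y$. For $b_t=e^{-tAH}b$, the derivative of $b_t^\top Hb_t$ is $-2(Hb_t)^\top A(Hb_t)$. So (24) gives $\langle Hb,Hb\rangle\le2b^\top Hb$. By Cauchy–Schwarz,
$$(\alpha_n^\top\Sigma\alpha_n)^2\le8\,\langle\alpha_n,\alpha_n\rangle\,(A\alpha_n)^\top H(A\alpha_n).$$
Let $g_n=G\alpha_n$. By (24), $\alpha_n^\top\Sigma\alpha_n\ge g_n^\top\Lambda g_n$. By (23), the last factor is at most $\Theta(1-P)^{-2}g_n^\top\Lambda g_n$. Therefore
$$\langle\alpha_n,\alpha_n\rangle\ge\frac{(1-P)^2}{8\Theta}\,g_n^\top\Lambda g_n .$$

The sum $\sum_n(g_n)_i^2$ equals 6 at an interior link of a route and 2 at its last link. At its first link it is at least $(2-P)^2+1\ge4$. Thus
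$$\sum_ng_n^\top\Lambda g_n\ge6\sum_r\lambda^{(r)}(d_r-1)\ge6(1-1/\ell)\Theta,$$
and
$$\operatorname{tr}(M\Sigma)\le-\tfrac34(1-1/\ell)^3.\tag{25}$$

*Step 4: the prefactor.* On each route let $q_j=\sum_{k\ge j}w_k$. Then
$$\nu\cdot w=\sum_r\frac{\sum_jq_j^2}{\lambda^{(r)}},\qquad\nu^\top\Sigma\nu\le\sum_r\frac{q_1^2+\sum_jw_j^2}{\lambda^{(r)}} .$$
Compare the terms of one route, rescaling its weights to $w_j=1-P_{n(j)}$. Its nodes are distinct, so $\ell-1\le q_1\le d_r$. Also $\sum_jw_j^2\le q_1$ and $q_j\ge q_1-j+1$. The trapezoid inequality for convex functions gives
$$\sum_jq_j^2\ge\sum_{m\ge0}\big((q_1-m)^+\big)^2\ge\frac{q_1^3}{3}+\frac{q_1^2}{2}\ge\frac{\ell-1}{3}\Big(q_1^2+\sum_jw_j^2\Big).$$
The prefactor in (4) is therefore at least $(\ell-1)/3$. With (25),
$$\delta\le1-\frac\ell4\Big(1-\frac1\ell\Big)^4<2-\frac\ell4 .$$
The remaining assertions follow from Theorems 1 and 2. ■

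We do not claim that the thresholds 8 and 12 are optimal.

## VIII. Examples

A symmetric form of (4) is convenient. Put
$$K=A^{1/2}HA^{1/2},\qquad\tilde D=A^{-1/2}DA^{-1/2},\qquad\tilde\Sigma=A^{-1/2}\Sigma A^{-1/2},$$
and let $\omega$ be the unit vector along $A^{-1/2}w^*$. Let $X=\int_0^\infty e^{-tK}K\tilde DKe^{-tK}dt$. Then $A^{1/2}MA^{1/2}=\frac12(I-\omega\omega^\top)-X$, so
$$\delta=\frac12+\frac{\frac12\operatorname{tr}\tilde\Sigma-\operatorname{tr}(X\tilde\Sigma)}{\omega^\top\tilde\Sigma\omega}.\tag{26}$$
Here $X\succeq0$ and $X\omega=0$. By (2), $\operatorname{tr}X=\frac12\operatorname{tr}(HD)=d/2$.

### A. One Flow in a Single Collision Domain

Let the route have $d\ge2$ hops with distinct transmitters. Then $w^*=\mathbf 1$, and the critical rate is $\lambda_c=d^{-1}(1-1/d)^{d-1}$.

By (2), $H=\frac d{d-1}(I-\mathbf 1\mathbf 1^\top/d)$. Hence $HDH=\frac d{d-1}H$ and $X=\frac d{2(d-1)}(I-\omega\omega^\top)$. Also $\Sigma=\lambda_cG^2+\lambda_c(1-\lambda_c)e_1e_1^\top$, which gives
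$$\operatorname{tr}\tilde\Sigma=2d-\lambda_c,\qquad\omega^\top\tilde\Sigma\omega=\frac{6(d+1-\lambda_cd)}{(d+1)(2d+1)} .$$
Therefore
$$\delta=1-\frac1{2(d-1)}\left[\frac{(d+1)(2d+1)(2d-\lambda_c)}{6(d+1-\lambda_cd)}-1\right]<\frac12-\frac d3 .$$
The inequality follows by replacing $\lambda_c$ with 0, since the bracket is increasing in $\lambda_c$. So the critical load is stable for every $d\ge2$, and its mean delay is finite for every $d\ge5$.

| Hops | Critical rate | Index $\delta$ | Order of mean delay |
|---|---|---|---|
| 2 | $1/4$ | $-3/8$ | $\epsilon^{-5/8}$ |
| 3 | $4/27$ | $-193/288$ | $\epsilon^{-95/288}$ |
| 4 | $27/256$ | $-0.988\ldots$ | $\epsilon^{-0.011\ldots}$ |
| 5 | $256/3125$ | $-1.314\ldots$ | bounded |

### B. A Ring with Local Interference

Let one route run once around a ring of $d$ links, with link $i$ conflicting only with links $i\pm1$ modulo $d$. Then $w^*=\mathbf 1$ and $\lambda_c=4/27$. We show that $\delta<-d^2/4$ for all large $d$.

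The matrices $H$ and $\Gamma$ are symmetric circulants. Their entries at distances $0,1,2$ are, respectively,
$$(1,\,-2/3,\,1/6)\qquad\text{and}\qquad(\lambda_c-\lambda_c^2,\,-\lambda_c^2,\,\lambda_c^2/2),$$
and all other entries vanish. It follows that $\operatorname{tr}\tilde\Sigma=2d-\lambda_c$ and $\omega^\top\tilde\Sigma\omega\sim3/d$. With $\zeta=2-2\cos\theta$, the Fourier symbols are
$$\hat H=\zeta^2/6,\qquad\hat\Gamma=\lambda_c(1-2\lambda_c-\lambda_c\zeta+\lambda_c\zeta^2/2).$$

We have
$$\operatorname{tr}(X\tilde\Sigma)=\int_0^\infty\operatorname{tr}\big(e^{-tHA}H^2e^{-tAH}\Sigma\big)\,dt,$$
with a nonnegative integrand. The matrices $A$ and $\Sigma$ have bounded norms. They differ by bounded rank from the circulants with symbols $\lambda_c\zeta$ and $\zeta^2\hat\Gamma$. Expanding the exponentials shows that, for fixed $t$, the integrand divided by $d$ converges to the average over $\theta$ of $\hat H^2\zeta^2\hat\Gamma e^{-2t\lambda_c\zeta\hat H}$.

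The average of $\zeta^k$ is $\binom{2k}{k}$. Fatou's lemma therefore gives
$$\liminf_{d\to\infty}\frac{\operatorname{tr}(X\tilde\Sigma)}d\ge\frac1{2\pi}\int_0^{2\pi}\frac{\hat H\zeta\hat\Gamma}{2\lambda_c}\,d\theta=\frac{5+4\lambda_c}{3}=\frac{151}{81}.$$
By (26), $\limsup\delta/d^2\le-70/243<-1/4$. Long rings are thus stable at full load, with finite mean delay.

### C. Single-Hop Networks

Here $G=I$, and every $w^*\succ0$ defines a critical load.

For two conflicting links with equal weights, $X=I-\omega\omega^\top$ and $\tilde\Sigma=2I-\frac12\omega\omega^\top$. So $\delta=1/3$, and the critical process is null recurrent.

Next take three links, with the first conflicting with each of the other two, and weights $(\tau,1,1)$. As $\tau\downarrow0$, the first load is asymptotic to $\tau^3/2$ and the other two tend to 1. Hence $\omega\to e_1$ and $\tilde\Sigma\to\operatorname{diag}(2,1,1)$. The properties of $X$ listed after (26) give $\operatorname{tr}(X\tilde\Sigma)\to3/2$, so $\delta\to3/4$.

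Finally, take $N$ disjoint copies of a single-hop network with index $\delta_1$. Join them by one new link, with its own nodes, that conflicts with all others and has weight $\tau'$. As $\tau'\downarrow0$, its load divided by $\tau'$ tends to some $\kappa>0$. The matrices $K,\tilde D,\tilde\Sigma$ converge to the direct sums of those of the copies, with one additional scalar block equal to $\kappa$, $1/\kappa$ and $2$, respectively. The vector $\omega$ converges to $N^{-1/2}(\omega_1,\dots,\omega_1,0)$, where $\omega_1$ belongs to one copy.

In an orthonormal eigenbasis of $K$, with eigenvalues $k_a$,
$$X_{ab}=\frac{k_ak_b}{k_a+k_b}\tilde D_{ab},\qquad 0/0=0.$$
The fraction is continuous on $\mathbb R_+^2$. Passing to convergent subsequences of eigenbases, we see that $X$ also converges blockwise, with additional block $1/2$. By (26),
$$\delta\to\tfrac12+N\big(\delta_1-\tfrac12\big).$$
Taking $\delta_1=1/3$ gives arbitrarily negative indices, and taking $\delta_1$ near $3/4$ gives arbitrarily large ones. All three cases of Theorem 1(b) therefore occur already among single-hop networks.
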